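\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}
\title{Digital Network Coding Aided Multi-Way Relaying: Energy Bounds for Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lim and Motani minimized the energy of a two-way relay network under queue stability. Their solution XORs as much opposing traffic as possible and forwards the rest. We study this problem for $K$ users with arbitrary unicast traffic, over all time-division digital network codes, including nonlinear and interactive ones. For static channels with any gains, every code needs at least two thirds of the cumulative downlink loads of pairwise XOR. This constant is tight, whereas the acyclic subgraph bound guarantees only one half. For dense i.i.d.\ traffic and $K\to\infty$, XOR coding on pairs and triangles is optimal if the downlink gains are equal, and is within a factor $14/13$ in downlink load otherwise. We then treat fading, with time shares chosen before the gains are seen and packets received only by their addressees. For i.i.d.\ Rayleigh downlinks, pairwise XOR with water-filling has exactly the minimum energy for every $K$ and every traffic matrix below an explicit load threshold. Above the threshold it is suboptimal whenever the net traffic contains a directed triangle. The downlink converses all follow from one information inequality.
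\end{abstract}

\section{Introduction}
A relay that serves two users can replace two downlink packets by their XOR, because each user already knows one of them. Chen, Lim and Motani \cite{CLM} asked how little energy such a network needs to keep its queues stable. They optimized over five transmission modes and found that the smaller flow should be coded entirely, with the remainder of the larger flow forwarded. This leaves a convex time allocation problem, whose fading version is solved by water-filling. Later work on two users allowed superposition coding and physical-layer network coding \cite{CLM2,CH}.

With more than two users, the code must be optimized as well. The downlink is then an index coding problem in which each message is known to one user and wanted by another. For equal links, Neely, Saber Tehrani and Zhang \cite{NTZ} proved that XOR coding along cycles is optimal for three users and for traffic with arc-disjoint cycles. They also gave a six-user example in which it is not optimal. Yu and Neely \cite{YN} proved optimality for four users and for planar instances, and Mareedu and Krishnan \cite{MK} did so for Eulerian traffic with no minor in the Petersen family. Linear deterministic networks with unequal links were solved for three users in \cite{CS} and for four in \cite{ZMNE}.

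The converse behind \cite{NTZ,YN,MK} is the acyclic subgraph bound \cite{BBJK}: the relay must send at least the traffic of any acyclic set of flows. In a large random tournament such a set holds only about half of the traffic. The bound therefore leaves open whether some code can halve the downlink load of pairwise XOR. Stronger bounds for particular index coding instances follow from submodularity \cite{BKL}, but we know of no earlier bound that improves this factor of two for general unicast relay traffic.

In this paper we prove such a bound (Lemma \ref{lem:key}) and use it to extend the results of \cite{CLM} to any number of users and to arbitrary codes.

For static channels, Theorem \ref{thm:static} replaces the factor $2$ by the tight factor $3/2$, for all traffic and all gains. It also gives the exact minimum energy in a class of networks that includes the two-user network and, for equal downlink gains, all networks whose net traffic splits into directed triangles. Theorem \ref{thm:random} determines the asymptotic minimum for dense i.i.d.\ traffic with equal downlink gains.

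For fading channels with exchangeable downlinks, Theorem \ref{thm:fading} shows that pairwise XOR is optimal among all codes whenever the ratio of two water levels lies in $[3/2,2]$. For i.i.d.\ Rayleigh downlinks this becomes a single explicit inequality on the traffic. In addition, Proposition \ref{prop:order} identifies the fading laws for which the power ordering, proved in \cite{CLM} for Rayleigh fading, remains true.

We keep the time-division physical layer of \cite{CLM} throughout. We do not find the exact static minimum for every traffic matrix, and the fading results on codes do not cover downlinks with different statistics.

Section II treats static channels and Section III treats fading. Section IV gives a scheduling protocol with stable queues, Section V gives examples, and Section VI concludes.

\emph{Notation}: We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. Inequalities between vectors hold coordinatewise, and information is measured in bits. An \emph{arc} $ij$ is an ordered pair of distinct users. The sets of arcs entering and leaving $v$ are $\In(v)$ and $\Out(v)$. For a set $F$ of arcs, $\lambda(F)=\sum_{e\in F}\lambda_e$.

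\section{Static Channel Problem}

\subsection{System Model and Problem Formulation}
Users $S_1,\dots,S_K$ communicate only through a relay $R$. Independent fair bits destined for $S_j$ arrive at $S_i$. The arrival counts are i.i.d.\ over slots, with mean $\lambda_{ij}$ and finite variance, and $\lambda\ne0$. Each slot is divided among the following modes.
\begin{itemize}
\item \emph{Mode $U_i$:} $S_i$ transmits to $R$, with gain $g_{ir}>0$.
\item \emph{Mode $D_A$, for $\emptyset\ne A\subseteq[K]$:} $R$ transmits to the users in $A$, with gain $\min_{j\in A}g_{rj}>0$.
\end{itemize}
A mode with gain $g$, time fraction $f$ and power $p$ carries $f\log_2(1+gp)$ bits and uses energy $fp$.

Let $\omega$ denote the arrival counts, the gains and any randomization. It is independent of the values of the data bits. A \emph{policy} chooses its schedule causally from $\omega$, and scheduling information is free, as in \cite{CLM}. Each node may transmit any function of $\omega$ and of the bits it holds. Thus coding may be nonlinear, may span many slots and may be interactive. The positions of the bits declared delivered are determined by $\omega$, and their destinations must be able to compute them.

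A policy is \emph{stable} if the expected number of undelivered bits after $n$ slots is $o(n)$. Let $E^*$ be the infimum, over stable policies, of the limit superior of the expected energy per slot. The policies we construct have bounded mean backlog, so all results also hold under that stronger requirement.

In this section the gains are constant, and the users are numbered so that $g_{r1}\le\dots\le g_{rK}$. Enlarging $A$ to $\{\min A,\dots,K\}$ costs nothing. Hence only the downlink modes $D_k=D_{\{k,\dots,K\}}$ are needed.

Define
\[
u_i=\sum_j\lambda_{ij},\qquad \mu_{ij}=\min(\lambda_{ij},\lambda_{ji}),\qquad \nu_{ij}=\lambda_{ij}-\mu_{ij},
\]
with totals $\Lambda=\sum_iu_i$, $\mu=\sum_{i<j}\mu_{ij}$ and $\nu=\Lambda-2\mu$. The \emph{net graph} consists of the arcs with $\nu_{ij}>0$. Put
\begin{equation}
b_k=\sum_{v\le k}\lambda(\In(v))-\sum_{i<j\le k}\mu_{ij},
\end{equation}
and let $c_k$ be the sum of $\nu_{ij}$ over the arcs that lie on a directed cycle of the net graph inside $[k]$. Note that $c_k\le b_k$.

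A \emph{triangle packing} assigns nonnegative weights to the directed triangles of the net graph, with total weight at most $\nu_{ij}$ on each arc $ij$. We write $t_k$ for the weight of the triangles inside $[k]$. A packing defines the following code, built from the cyclic codes of \cite{NTZ}.
\begin{enumerate}
\item For each pair $\{i,j\}$, the relay sends XORs of opposing bits to both users, at rate $\mu_{ij}$.
\item Consider a triangle $w\to i\to j\to w$ with largest index $w$, and bits $X_{wi},X_{ij},X_{jw}$ from its flows. The relay sends $X_{wi}\oplus X_{ij}$ to $\{i,w\}$ and $X_{ij}\oplus X_{jw}$ to $\{j,w\}$, at a rate equal to the weight of the triangle. Users $i$ and $j$ cancel their own bits, and user $w$ adds both packets to $X_{wi}$.
\item All remaining bits are forwarded.
\end{enumerate}
Compared with forwarding, each coded pair or triangle saves one bit in the mode of its largest user. The total load of $D_1,\dots,D_k$ is therefore $b_k-t_k$. We call the code with $t=0$ \emph{pairwise XOR}.

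Let $\Psi(z)$ be the least energy per slot with which each mode $m$ can carry $z_m$ bits per slot. For constant gains,
\[
\Psi(z)=\min\Big\{\sum_{m:z_m>0} f_m\frac{2^{z_m/f_m}-1}{g_m}\ :\ f_m>0,\ \sum_mf_m\le1\Big\}.
\]
Our bounds are values of the convex problem {\bf P1}, in which $x_k$ is the load of $D_k$:
\begin{equation}
\En(\beta)=\min\{\Psi(u,x)\ :\ x\ge0,\ \ x_1+\dots+x_k\ge\beta_k\text{ for all }k\}.
\end{equation}

\subsection{Problem Solution}
The first lemma is the water-filling solution of \cite{CLM} in dual form. It will be used again in Section III, so we allow random gains. In that case they are positive, i.i.d.\ over slots and independent of the arrivals, with $\E\ln(1+g_m)<\infty$. The fractions of a slot are chosen before its gains are seen, and the powers afterwards.

Let $\varphi(y)=y-1+e^{-y}$ for $y>0$, and $\varphi(y)=0$ otherwise. For a \emph{time price} $\gamma>0$, define the water level $L_m(\gamma)$ and the rate $r_m(\gamma)$ by
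\begin{equation}\label{eq:level}
L_m\,\E\varphi(\ln(L_mg_m))=\gamma,\qquad r_m=\E\big[(\log_2(L_mg_m))^+\big].
\end{equation}
The left side of the first equation is continuous in $L_m$, runs from $0$ to $\infty$, and is strictly increasing where positive. So $L_m$ and $r_m$ are continuous and strictly increasing in $\gamma$, and $r_m$ runs from $0$ to $\infty$. For $z\neq0$, let $\gamma(z)$ be the unique solution of $\sum_mz_m/r_m(\gamma)=1$. It is continuous in $z$.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
\Psi(z)=\sup_{\gamma>0}\Big[(\ln2)\sum_mL_m(\gamma)z_m-\gamma\Big].
\end{equation}
For $z\ne0$ the supremum is attained at $\gamma(z)$, and an optimal allocation is $f_m=z_m/r_m$, $p_m=(L_m-1/g_m)^+$. Any policy whose expected loads per slot over $n$ slots are $z$ uses expected energy at least $\Psi(z)$ per slot.
\end{lemma}

\begin{IEEEproof}
For $p\ge0$ we have $L\ln(1+gp)-p\le L\varphi(\ln(Lg))$, with equality at $p=(L-1/g)^+$. Multiply by the fraction of the mode, which is independent of the current gain, take expectations, and sum over modes and slots. The energy per slot is then at least the bracket in (\ref{eq:dual}), for every $\gamma$. The stated allocation carries $z$ and gives equality at $\gamma(z)$.
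\end{IEEEproof}

Formula (\ref{eq:dual}) shows that $\Psi$ is convex, lower semicontinuous and strictly increasing, and that its sublevel sets are bounded. Modes with the same gain distribution enter only through their total load. Moving load to a mode with a stochastically larger gain does not increase $\Psi$.

The next lemma is the main tool. For a set function $q$, write $q(F\mid G)=q(F\cup G)-q(G)$. If $q$ is supermodular, then
\begin{equation}\label{eq:super}
q(F\mid G)\le q(F\mid G')\qquad\text{whenever }G\subseteq G'\text{ and }F\cap G'=\emptyset .
\end{equation}
In our applications, $q(F)$ is the information that a downlink transcript carries about the messages on $F$.

\begin{lemma}\label{lem:key}
Let $\A$ be the set of all arcs on a finite set $V$ of users. Let $q$ be a nondecreasing supermodular function on the subsets of $\A$, with $q(\emptyset)=0$ and $q(e\mid F)\le\lambda_e$ for all $e$ and $F$. Put $Q=\sum_{v\in V}q(\In(v)\mid\Out(v))$ and $\mu_V=\sum_{\{i,j\}\subseteq V}\mu_{ij}$. Then
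\begin{equation}\label{eq:key}
Q\le2q(\A)\qquad\text{and}\qquad 2Q\le3q(\A)+\mu_V .
\end{equation}
\end{lemma}

The first inequality is a standard consequence of Shearer's lemma \cite{CGFS}. The second is our contribution. Its proof starts by comparing a sum of local quantities with the global one, a device that is also used for undirected networks in \cite{TI}.

\begin{IEEEproof}
Order $V$ uniformly at random, and write $i\prec j$ if $i$ comes first. Let $\A_v=\In(v)\cup\Out(v)$, and let $N_v$ be the set of arcs with at least one end before $v$. Put
\[
Q_v=q(\In(v)\mid\Out(v)),\qquad P=\sum_{i\prec j}q(\{ij,ji\}\mid N_i).
\]
We bound the telescoping sum $q(\A)=\sum_vq(\A_v\mid N_v)$ from below in two ways.

\emph{First bound.} Supermodularity gives $q(\A_v\mid N_v)\ge q(\A_v)-q(\A_v\cap N_v)$, and $q(\A_v)\ge Q_v$. Adding the pairs $\{iv,vi\}$ in the order of $i$ and using (\ref{eq:super}), we obtain
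\[
q(\A_v\cap N_v)=\sum_{i\prec v}q(\{iv,vi\}\mid\A_v\cap N_i)\le\sum_{i\prec v}q(\{iv,vi\}\mid N_i).
\]
Summing over $v$ and taking expectations,
\begin{equation}\label{eq:first}
q(\A)\ge Q-\E P .
\end{equation}

\emph{Second bound.} Split $\In(v)$ into the set $I_v^-$ of arcs from earlier users and the set $I_v^+$ of arcs from later users. Add to $N_v$ first the missing arcs of $\Out(v)$, and then $I_v^+$. By (\ref{eq:super}),
\begin{align*}
q(\A_v\mid N_v)&\ge\sum_{j\succ v}q(vj\mid N_v)+q(I_v^+\mid I_v^-\cup\Out(v))\\
&=\sum_{j\succ v}q(vj\mid N_v)+Q_v-q(I_v^-\mid\Out(v)).
\end{align*}
Again by (\ref{eq:super}), $q(I_v^-\mid\Out(v))+q(I_v^+\mid\Out(v))\le Q_v$. Reversing the order exchanges these two terms, so each has mean at most $Q_v/2$. Hence
\begin{equation}\label{eq:second}
q(\A)\ge\E\sum_{i\prec j}q(ij\mid N_i)+\frac Q2 .
\end{equation}
The sum is nonnegative, which proves the first inequality in (\ref{eq:key}).

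\emph{Combining the bounds.} Fix an unordered pair $\{i,j\}$, and let $M$ be the set $N_v$ of its earlier member $v$. Exchanging the positions of $i$ and $j$ preserves $M$ and changes which of them is first. The pair therefore contributes
\[
\tfrac12\E\big[q(ij\mid M)+q(ji\mid M)\big]
\]
to the expectation in (\ref{eq:second}). Suppose, say, that $\lambda_{ji}=\mu_{ij}$. Then
\[
q(\{ij,ji\}\mid M)\le q(ij\mid M)+\mu_{ij}\le q(ij\mid M)+q(ji\mid M)+\mu_{ij}.
\]
Summing over pairs, (\ref{eq:second}) yields $2q(\A)\ge\E P-\mu_V+Q$. Adding (\ref{eq:first}) cancels $\E P$ and completes the proof.
\end{IEEEproof}

We now connect this lemma to policies, for both static and fading channels. Fix a stable policy of finite energy. By Lemma \ref{lem:dual}, its expected loads per slot converge along a subsequence of horizons $n$ to some $z$, and its energy is at least $\Psi(z)$. Let $W_e$ be the bits that arrive on arc $e$ in the first $n$ slots, and let $B$ be the undelivered bits. Then $H(W_e\mid\omega)=n\lambda_e$ and $H(B\mid\omega)=o(n)$.

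Given $\omega$ and the messages originating at users other than $S_i$, the uplink bits of $S_i$ determine everything that the other nodes hold. Together with $B$, they determine $W_{\Out(i)}$. So the limiting load of $U_i$ is at least $u_i$.

For any collection $Y$ of transmitted or undelivered bits, put
\begin{equation}\label{eq:q}
q(F)=\frac1nI(Y;W_F\mid\omega)=\lambda(F)-\frac1nH(W_F\mid Y,\omega).
\end{equation}
The first expression shows that $q$ is nondecreasing. The second shows that it is supermodular and that $q(e\mid F)\le\lambda_e$. Thus Lemma \ref{lem:key} applies to $q$.

\begin{theorem}\label{thm:static}
For static channels, every $K$, every traffic matrix and every triangle packing,
\begin{equation}\label{eq:main}
\En(b-c/3)\le E^*\le\En(b-t).
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(a)] $\En(2b/3)\le E^*\le\En(b)$, and $2/3$ cannot be replaced by a larger constant.
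\item[(b)] If the net graph is acyclic, then $E^*=\En(b)$.
\item[(c)] Suppose that a packing saturates every arc lying on a directed cycle of the net graph, and that the two strongest users of each triangle it uses have equal downlink gains. Then $E^*=\En(b-t)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A bit intended for $D_k$ may be sent in any $D_j$ with $j\le k$. So every $x$ that is feasible for $\En(b-t)$ can carry the code of Section II-A, by filling the modes in increasing order. Lemma \ref{lem:protocol} in Section IV then gives the upper bound.

For the lower bound, let $x$ be the limiting downlink loads of a stable policy, and fix $k$. In (\ref{eq:q}), let $Y$ consist of $B$ and all bits sent in $D_1,\dots,D_k$. Then
\begin{equation}\label{eq:budget}
q(\A)\le x_1+\dots+x_k+o(1),
\end{equation}
where $\A$ is the set of all arcs on $[K]$. For $v\le k$, the messages $W_{\In(v)}$ are determined by $Y$, $\omega$ and $W_{\Out(v)}$. Therefore
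\begin{equation}\label{eq:decode}
q(F\mid G)=\lambda(F)\qquad\text{if }\Out(v)\subseteq G\text{ and }F\subseteq\In(v)\setminus G .
\end{equation}

Let $V_1,V_2,\dots$ be the strongly connected components of the net graph on $[k]$. Number them so that every net arc between components goes from a later one to an earlier one. Start with the set of arcs entering users above $k$. For $a=1,2,\dots$, enlarge the current set $G$ in three steps.
\begin{enumerate}
\item Add the arcs from $V_a$ to later components. This does not decrease $q$. Each such arc $ij$ has $\lambda_{ij}=\mu_{ij}$.
\item Add the set $\A'$ of arcs inside $V_a$. Apply Lemma \ref{lem:key} to $q(\cdot\mid G)$ on $\A'$. All arcs leaving $V_a$ are already in $G$, so (\ref{eq:decode}) gives $Q=\lambda(\A')$. Hence $q$ increases by at least
\[
\frac{2\lambda(\A')-\mu_{V_a}}3=\lambda(\A')-\mu_{V_a}-\frac13\sum_{e\in\A'}\nu_e .
\]
\item Add the remaining arcs entering $V_a$. By (\ref{eq:decode}), $q$ increases by their full rate.
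\end{enumerate}
Every arc entering a user of $[k]$ is added once. The net arcs inside the components are exactly those counted by $c_k$. Summing the increments gives $q(\A)\ge b_k-c_k/3$. By (\ref{eq:budget}), $x$ is feasible for $\En(b-c/3)$, which proves (\ref{eq:main}).

Part (b) and the inequalities in (a) follow by taking $t=0$ and using $c=0$ or $c\le b$, respectively.

For (c), call $k$ a \emph{breakpoint} if $k=K$ or $g_{rk}<g_{r,k+1}$. Moving the load of a group of modes with equal gains to the first of them leaves $\Psi$ unchanged. Consequently,
\begin{equation}\label{eq:break}
\En(\beta)\le\En(\beta')\quad\text{if $\beta$ is nondecreasing and $\beta_k\le\beta'_k$ at every breakpoint.}
\end{equation}
The vector $b-t$ is nondecreasing, being the cumulative load of a code. If $k$ is a breakpoint, a triangle of the packing with two users in $[k]$ lies entirely in $[k]$. Saturation then gives $3t_k=c_k$, and (\ref{eq:break}) closes the gap in (\ref{eq:main}).

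Finally, take one directed triangle with unit rates and equal downlink gains. Here $b_3=3$ and $t_3=1$, so (c) and (\ref{eq:break}) give $E^*=\En(2b/3)$. This is less than $\En(\alpha b)$ for every $\alpha>2/3$.
\end{IEEEproof}

\subsection{Discussion and Insights}
For $K=2$ the net graph is acyclic and $b=(\lambda_{21},\max(\lambda_{12},\lambda_{21}))$. Part (b) then recovers the static optimum of \cite{CLM}, now over all policies. For any $K$, part (a) implies that pairwise XOR supports the traffic $2\lambda/3$ with no more energy than the best code needs for $\lambda$.

Large networks with irregular traffic nearly satisfy the saturation condition in (c). Let $Z$ be a fixed nonconstant random variable in $[0,1]$, and let $Z'$ be an independent copy. Put $\zeta=\E Z$ and $\theta=\E(Z-Z')^+$, so that $0<\theta\le\zeta$.

\begin{theorem}\label{thm:random}
Let $\lambda_{ij}=a_KZ_{ij}$, where $a_K>0$ and the $Z_{ij}$ are independent copies of $Z$. Fix $0<\epsilon<1/2$. With probability tending to one as $K\to\infty$, there is a triangle packing with $t_K\ge(1-\epsilon)\nu/3$ such that $\beta=b-t$ satisfies
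\begin{equation}\label{eq:random}
\En\big((\tfrac{13}{14}-\epsilon)\beta\big)\le E^*\le\En(\beta)
\end{equation}
for all static gains with $g_{r1}\le\dots\le g_{rK}$. If the downlink gains are equal, $13/14$ can be replaced by $1$. If $a_K=K^{-2}$ and all gains equal a fixed $g$, then
\begin{equation}\label{eq:limit}
E^*\longrightarrow\frac{2^{3\zeta/2+\theta/6}-1}{g}\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The load estimates below are homogeneous, so we prove them for $a_K=1$. Fix $\delta=2^{-J}$ with $J\geq1$, and put $n_j=\lfloor2^{-j}K\rfloor$. For $1\le j\le J$, \emph{stage $j$} uses triangles with one user in $[n_j]$ and two in $(n_j,n_{j-1}]$. Its arcs are those whose larger end lies in $(n_j,n_{j-1}]$, so different stages use different arcs.

An arc $vw$ of stage $j$ has $n_j+O(1)$ admissible third users $l$. The products $\nu_{wl}\nu_{lv}$ for these $l$ are independent, lie in $[0,1]$ and have mean $\theta^2$. Put $\eta=K^{-1/4}$. By Hoeffding's inequality and a union bound, the following estimates hold simultaneously with probability tending to one.
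\begin{itemize}
\item For each arc $vw$ of stage $j$, the sum $\sum_l\nu_{wl}\nu_{lv}$ lies between $(1-\eta)\theta^2n_j$ and $(1+\eta)\theta^2n_j$.
\item Each user has $\lambda(\In(v))=(\zeta+o(1))K$.
\item Inside each interval of $h$ users, the $\mu_{ij}$ with $i<j$ sum to $(\zeta-\theta)h^2/2+o(K^2)$, and the $\nu_{ij}$ sum to $\theta h^2+o(K^2)$.
\end{itemize}
Give the triangle $v\to w\to l\to v$ of stage $j$ the weight
\[
\frac{\nu_{vw}\nu_{wl}\nu_{lv}}{(1+\eta)\theta^2n_j}.
\]
This is a packing, and it uses at least a fraction $1-2\eta$ of every arc of every stage.

Let $\nu^{(k)}\ge c_k$ be the total net rate inside $[k]$. Write $\beta_k=\ell_k+\Delta_k$, where
\[
\ell_k=b_k-\nu^{(k)}/3,\qquad\Delta_k=\nu^{(k)}/3-t_k .
\]
Suppose that $k\in(n_j,n_{j-1}]$. Put $h=2^{-j}K$ and $k=(1+s)h$, with $0\le s\le1$. A triangle of stage $j$ has exactly one arc inside $(n_j,n_{j-1}]$, and it lies in $[k]$ exactly when that arc does. The later stages lie entirely in $[k]$. Thus
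\[
t_k=\theta\big[(h^2-\delta^2K^2)/3+s^2h^2\big]+o(K^2),
\]
and it follows that
\begin{align}
\Delta_k&=\tfrac23\theta h^2s(1-s)+\tfrac13\theta\delta^2K^2+o(K^2),\label{eq:gap}\\
\ell_k&=(\zeta-\theta)(kK-k^2/2)+\theta(kK-k^2/3)+o(K^2).\nonumber
\end{align}
Since $K\ge2h$ and $\delta K\le k\le K$, the quantity $kK-k^2/3$ is at least $h^2(1+s)(5-s)/3$ and at least $2\delta K^2/3$. Therefore
\[
\frac{\Delta_k}{\ell_k}\le\frac{2s(1-s)}{(1+s)(5-s)}+\frac\delta2+o(1)\le\frac1{13}+\frac\delta2+o(1).
\]
The last step is the inequality $25s^2-22s+5\ge0$, which holds because the discriminant is negative.

For $k\le\delta K$ we have $\Delta_k\le k^2/6$ and $\ell_k\ge\frac12\sum_{v\le k}\lambda(\In(v))$. Hence $\Delta_k/\ell_k\le\delta/(3\zeta)+o(1)$.

For small enough $\delta$ we conclude that $(13/14-\epsilon)\beta\le\ell\le b-c/3$, and Theorem \ref{thm:static} gives (\ref{eq:random}). At $k=K$ we have $s=1$, so (\ref{eq:gap}) gives $t_K\ge(1-\epsilon)\nu/3$. Since $\beta_K\ge2\nu/3$, this implies $(1-\epsilon)\beta_K\le b_K-c_K/3$. For equal downlink gains the only breakpoint is $K$, so (\ref{eq:break}) gives the stronger bound.

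If all gains equal $g$, then $\En(\beta)=(2^{\Lambda+\beta_K}-1)/g$ for nonnegative nondecreasing $\beta$. For $a_K=K^{-2}$ we have $\Lambda\to\zeta$, $b_K\to(\zeta+\theta)/2$ and $\nu\to\theta$. Letting $\epsilon\to0$ proves (\ref{eq:limit}).
\end{IEEEproof}

\section{Ergodic Energy Minimization in Fading Channels}
The gains are now random, under the assumptions stated before Lemma \ref{lem:dual}. As in the ergodic problem of \cite{CLM}, powers adapt to the current gains while time fractions do not. All modes $D_A$ are available, and a packet sent in $D_A$ is received only by the users in $A$. We assume that $(g_{r1},\dots,g_{rK})$ is exchangeable, for example i.i.d. The uplink distributions may differ from user to user.

All downlink modes with one addressee then have the same gain distribution, and so do all modes with two addressees. Write $\Psi(u,x_{\rm I},x_{\rm II})$ for the energy when these two classes carry total loads $x_{\rm I}$ and $x_{\rm II}$. Pairwise XOR uses energy $\Psi(u,\nu,\mu)$. Let $L_{\rm I}$ and $L_{\rm II}$ be the water levels of the two classes at the time price $\gamma(u,\nu,\mu)$.

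Let $T\le\nu/3$ be the largest total weight of a triangle packing. For $0\le s\le\nu/3$, consider the convex problem {\bf P2}:
\begin{equation}
\mathcal J(s)=\min\{\Psi(u,\Lambda-2a-3\tau,\ a+2\tau)\ :\ 0\le a\le\mu,\ 0\le\tau\le s\}.
\end{equation}

\begin{theorem}\label{thm:fading}
In this fading model with exchangeable downlinks, for every $K$ and every traffic matrix,
\begin{equation}\label{eq:fading}
\mathcal J(\nu/3)\le E^*\le\mathcal J(T).
\end{equation}
Both bounds are equal if {\bf P2} with $s=\nu/3$ has a minimizer with $\tau\le T$. Moreover:
\begin{enumerate}
\item[(a)] If $3/2\le L_{\rm II}/L_{\rm I}\le2$, then $E^*=\Psi(u,\nu,\mu)$.
\item[(b)] If $L_{\rm II}/L_{\rm I}<3/2$ and the net graph contains a directed triangle, then $E^*<\Psi(u,\nu,\mu)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Code pairs at total rate $a$ and triangles at total rate $\tau$, and forward the rest. Every coded packet has two addressees, so the loads are those in {\bf P2}. Lemma \ref{lem:protocol} gives the upper bound.

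For the lower bound, take a stable policy of finite energy. Let $x_{\rm I}$ be its limiting load in downlink modes with one addressee, and let $x_{\rm II}$ be its limiting load in all other downlink modes. A larger set of addressees has a stochastically smaller gain, so the energy is at least $\Psi(u,x_{\rm I},x_{\rm II})$.

In (\ref{eq:q}), let $Y$ consist of the downlink bits with at least two addressees. Then $q(\A)\le x_{\rm II}+o(1)$. The messages $W_{\In(v)}$ are determined by $\omega$, $W_{\Out(v)}$, $Y$, $B$ and the bits addressed to $v$ alone. Summing the resulting entropy bounds over $v$ gives $Q\ge\Lambda-x_{\rm I}-o(1)$. Lemma \ref{lem:key} now yields
\begin{equation}\label{eq:region}
x_{\rm I}+2x_{\rm II}\ge\Lambda,\qquad 2x_{\rm I}+3x_{\rm II}\ge2\Lambda-\mu .
\end{equation}
Choose $a=\min(x_{\rm II},\mu)$ and $\tau=\min((x_{\rm II}-a)/2,\nu/3)$. Then $x_{\rm II}\ge a+2\tau$. We also have $x_{\rm I}\ge\Lambda-2a-3\tau$. If $x_{\rm II}\le\mu$, this is the first inequality in (\ref{eq:region}). If $\mu<x_{\rm II}\le\mu+2\nu/3$, it is the second. Otherwise its right side is zero. This proves (\ref{eq:fading}).

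By Lemma \ref{lem:dual}, the objective of {\bf P2} exceeds $\Psi(u,\nu,\mu)$ by at least
\[
(\ln2)\big[(\mu-a)(2L_{\rm I}-L_{\rm II})+\tau(2L_{\rm II}-3L_{\rm I})\big].
\]
This is nonnegative under the hypothesis of (a).

For (b), take $a=\mu$ and a small $\tau\in(0,T]$. Let $L'_{\rm I}$ and $L'_{\rm II}$ be the water levels at this new load. Lemma \ref{lem:dual}, applied at the new time price, shows that the energy changes by at most $(\ln2)\tau(2L'_{\rm II}-3L'_{\rm I})$. By continuity, this is negative for small $\tau$.
\end{IEEEproof}

To make condition (a) explicit, we need to know how the optimal allocation depends on the scale of a gain. Let $X>0$ satisfy $\E\ln(1+X)<\infty$, and put $\Phi(y)=\E\varphi(y+\ln X)$. All active modes share one time price, so the next result extends Proposition 2 of \cite{CLM} beyond Rayleigh fading. It is proved in the Appendix.

\begin{proposition}\label{prop:order}
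Fix $\gamma>0$, and consider a mode with gain $sX$, where $s>0$. Its mean rate is strictly increasing in $s$. Its mean power is strictly decreasing in $s$ if and only if $\ln\Phi$ is strictly concave on $\{\Phi>0\}$. This holds whenever $y\mapsto\ln\Pr(\ln X>y)$ is finite and strictly concave, which includes Rayleigh, Nakagami, Weibull, lognormal and Rician fading. It fails when $X$ is uniform on $\{1,e^2\}$.
\end{proposition}

For Rayleigh fading, $X$ is exponential with mean one. Put
\[
F(w)=\Phi(-\ln w)=\int_1^\infty\Big(\frac1s-\frac1{s^2}\Big)e^{-ws}\,ds,\qquad \rho(w)=\frac1{\ln2}\int_1^\infty\frac{e^{-ws}}s\,ds .
\]
A mode with mean gain $\bar g$ and water level $L$ has $\gamma=LF(w)$ and rate $\rho(w)$, where $w=1/(L\bar g)$. These integrals appear in the appendix of \cite{CLM}.

\begin{corollary}\label{cor:rayleigh}
Let the downlinks be i.i.d.\ Rayleigh with mean gain $\bar g$. The equation $2F(w)=3F(4w/3)$ has a unique root $w_0>0$. Put $\gamma_0=F(w_0)/(w_0\bar g)$. For every $K$, pairwise XOR with water-filling has the minimum energy, that is, $E^*=\Psi(u,\nu,\mu)$, whenever
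\begin{equation}\label{eq:threshold}
\sum_{i=1}^K\frac{u_i}{r_{U_i}(\gamma_0)}+\frac{\nu}{\rho(w_0)}+\frac{\mu}{\rho(4w_0/3)}\le1 .
\end{equation}
If the net graph contains a directed triangle, condition (\ref{eq:threshold}) is also necessary.
\end{corollary}

\begin{IEEEproof}
By Proposition \ref{prop:order}, $\ln\Phi$ is strictly concave, so $F(w)/F(4w/3)$ is strictly increasing. The ratio tends to $1$ as $w\to0$, because $F(w)\sim\ln(1/w)$. It is at least $e^{w/3}$ by the integral formula. Hence $w_0$ exists and is unique.

The minimum of two downlink gains is exponential with mean $\bar g/2$. With $w=1/(L_{\rm I}\bar g)$, we therefore have
\[
\gamma=L_{\rm I}F(w)=L_{\rm II}F\big(2/(L_{\rm II}\bar g)\big).
\]
The last expression is strictly increasing in $L_{\rm II}$, and it equals $2\gamma$ when $L_{\rm II}$ is replaced by $2L_{\rm I}$. So $L_{\rm II}<2L_{\rm I}$ always. In the same way,
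\[
L_{\rm II}\ge\tfrac32L_{\rm I}\iff3F(4w/3)\le2F(w)\iff w\ge w_0\iff\gamma\le\gamma_0 .
\]
At $\gamma_0$ the two downlink rates are $\rho(w_0)$ and $\rho(4w_0/3)$. All rates are strictly increasing in $\gamma$, so $\gamma\le\gamma_0$ is equivalent to (\ref{eq:threshold}). Now apply Theorem \ref{thm:fading}.
\end{IEEEproof}

\section{Scheduling Protocol and Queue Stability}
It remains to run the codes with random arrivals. Suppose that the traffic is split into coded pairs, coded triangles and forwarded bits, and that the resulting packets are assigned to modes with loads $z$. As in \cite{CLM}, we design for slightly larger rates, using a margin $\epsilon>0$. Time is divided into frames of $n$ slots.
\begin{enumerate}
\item A pair, triangle or forwarded arc of rate $y$ takes $\lceil(1+\epsilon)ny\rceil$ bits from each of its flows. Missing bits are replaced by zeros.
\item Take the fractions $f_m$ and the powers that Lemma \ref{lem:dual} gives for the load $(1+3\epsilon)z$. Mode $m$ receives $\lfloor f_mn\rfloor$ slots, with the uplink modes first.
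\item If every mode carries all its assigned bits, the data of the frame are delivered. Otherwise the frame is discarded, and the data stay at their sources.
\end{enumerate}

\begin{lemma}\label{lem:protocol}
For all large $n$, this protocol has bounded mean backlog and uses mean energy at most $\Psi((1+3\epsilon)z)$ per slot. Hence $E^*\le\Psi(z)$.
\end{lemma}

\begin{IEEEproof}
The energy bound holds by construction. For large $n$, mode $m$ is assigned at most $(1+2\epsilon)nz_m$ bits per frame. By the law of large numbers, the success probability $\pi_n$ of a frame tends to one. Choose $n$ with $\pi_n(1+\epsilon)>1$.

At frame boundaries, the queue of each nonzero flow obeys a Lindley recursion. Its offered service is bounded and i.i.d., with mean at least $\pi_n(1+\epsilon)n\lambda_{ij}>n\lambda_{ij}$. A Lindley recursion started at zero, with i.i.d.\ increments of negative mean and finite variance, has bounded mean \cite{King}. The relay holds no data between frames. Finally, $s\mapsto\Psi(sz)$ is finite and convex on $(0,\infty)$, hence continuous, so we may let $\epsilon\to0$.
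\end{IEEEproof}

\section{Examples}
\emph{An exactly solved dense family.} Let $K\equiv3\pmod4$ be prime. Let $S_i$ send at rate $\lambda_0$ to $S_j$ exactly when $j-i$ is a nonzero square modulo $K$. This is the Paley tournament. It is arc-transitive and contains a directed triangle, so equal weights on all directed triangles saturate every arc. For equal static downlink gains, Theorem \ref{thm:static}(c) shows that the optimal downlink load is exactly $K(K-1)\lambda_0/3$.

\emph{Uniform random traffic.} Let $Z$ be uniform on $[0,1]$, let $a_K=K^{-2}$, and let all gains be one. Then $\zeta=1/2$ and $\theta=1/6$. The optimal downlink load tends to $5/18$, and $E^*\to2^{7/9}-1$. Pairwise XOR has limiting downlink load $1/3$. The acyclic subgraph bound tends to $1/4$, by Hoeffding's inequality and a union bound over the $K!$ orders, so no code attains it.

\emph{The Rayleigh threshold.} Numerically, $w_0\approx0.44$, $\rho(w_0)\approx0.93$ and $\rho(4w_0/3)\approx0.68$. If all uplinks and downlinks are i.i.d.\ Rayleigh, condition (\ref{eq:threshold}) is approximately
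\[
\frac{\Lambda+\nu}{0.93}+\frac{\mu}{0.68}\le1 ,
\]
with rates in bits per channel use. The constants depend neither on $K$ nor on the mean gain.

\section{Conclusion}
We extended the energy minimization problem of \cite{CLM} to any number of users and to arbitrary time-division digital network codes. On static channels, pairwise XOR is within a tight factor $3/2$ of the best cumulative downlink loads. Adding triangles is asymptotically optimal for dense i.i.d.\ traffic with equal downlink gains. In the fading model with i.i.d.\ Rayleigh downlinks, pairwise XOR is exactly optimal below an explicit load threshold. The exact static minimum for general traffic, and the fading problem with different downlink statistics, are not settled here.

\appendices
\section{Proof of Proposition \ref{prop:order}}
Put $y=\ln(Ls)$. Equation (\ref{eq:level}) becomes $e^y\Phi(y)=\gamma s$. So $y$ is strictly increasing in $s$ and ranges over $\{\Phi>0\}$. The mean rate is $\E(y+\ln X)^+/\ln2$, which is strictly increasing there. Since $\varphi'(v)=(1-e^{-v})^+$, the mean power is
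\[
\E\Big(L-\frac1{sX}\Big)^+=L\Phi'(y)=\gamma\,\frac{\Phi'(y)}{\Phi(y)} .
\]
This proves the equivalence.

Let $G(v)=\Pr(\ln X>v)$. Fubini's theorem gives
\[
\Phi(y)=\int_0^\infty(1-e^{-v})G(v-y)\,dv,\qquad\Phi'(y)=\int_0^\infty e^{-v}G(v-y)\,dv .
\]
Thus $\Phi'/(\Phi+\Phi')$ is the mean of $e^{-v}$ under the density on $(0,\infty)$ proportional to $G(v-y)$. Suppose that $\ln G$ is finite and strictly concave. For $y'>y$, the likelihood ratio $G(v-y')/G(v-y)$ is then strictly increasing in $v$. So this mean is strictly decreasing in $y$, and the same is true of $\Phi'/\Phi$.

Strict concavity of $\ln G$ follows if the hazard rate of $\ln X$ is strictly increasing. For Rayleigh, Nakagami, Weibull and lognormal fading, $\ln X$ has a strictly log-concave density on $\mathbb R$, which implies this. For Rician fading, the density of a multiple of $X$ is proportional to
\[
e^{-x}I_0(2\sqrt{\kappa x})=e^{-x}\prod_{l\ge1}\big(1+4\kappa x/j_l^2\big),
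\]
where the $j_l$ are the positive zeros of the Bessel function $J_0$. This density is log-concave, so its hazard rate $h(x)$ is positive and nondecreasing. The hazard rate of the logarithm is $e^vh(e^v)$, which is strictly increasing.

Finally, let $X$ be uniform on $\{1,e^2\}$, so that $2\Phi(y)=\varphi(y)+\varphi(y+2)$. As $y\downarrow0$, both $2\Phi$ and $2\Phi''$ tend to $1+e^{-2}$, while $2\Phi'$ tends to $1-e^{-2}$. Hence $\Phi\Phi''>(\Phi')^2$ for small $y>0$, and the mean power increases with $s$ on the corresponding interval. \hfill$\blacksquare$

\end{document}
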